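# ACTIVE SET IDENTIFICATION BY A CLASS OF TRUST REGION ALGORITHMS WITH UNBOUNDED HESSIAN APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification theorem of Conn, Gould, and Toint requires that the decrease in the objective, multiplied by a nondecreasing bound $b_k$ on the model Hessians, tend to zero. For convergent runs, and for bounded runs on convex problems, this requirement is replaced by a condition on $\{b_k\}$ alone: $\sum_k \inf_{j\ge0}(\gamma_1^jb_{k+j})^{-1}=\infty$, where $\gamma_1$ is the contraction factor of the radius. In the class of continuously differentiable objectives, this condition is also necessary. Powell's condition $\sum_k1/b_k=\infty$ is insufficient even for a convex quadratic. The theory covers smooth convex constraints under a Slater condition. Without strict complementarity or linear independence, the active sets eventually support a Lagrange multiplier. For convex objectives with Lipschitz gradient and linear constraints, the index of the last accepted step that misses the optimal face is bounded. The order of this bound is attained when $b_k$ is a power of $k+1$.

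**Key words.** trust regions, active set identification, unbounded Hessian approximations, degeneracy

**AMS(MOS) subject classifications.** primary 65K05; secondary 90C30

This note concerns Theorem 14 of [1], whose proof was repaired in [2]. That theorem states that a class of trust region algorithms for problems with simple bounds finds the active set of its limit points in finitely many iterations. Besides strict complementarity (AS.7), it assumes

$$\text{(AS.4)}\quad\sum_k\frac1{b_k}=\infty,\qquad\qquad\text{(AS.6)}\quad\lim_{k\to\infty}b_k[f(x_k)-f(x_{k+1})]=0,$$

where $b_k$ bounds the model Hessians up to iteration $k$. The first condition can be checked in advance for several quasi-Newton updates. The second involves the unknown progress of the run. We determine which growth of $b_k$ makes it unnecessary.

Later work has relaxed other hypotheses. Burke, Moré, and Toraldo [4] treat linear constraints. Lescrenier [8] removes strict complementarity for bounds, and Burke and Moré [3] and Lin and Moré [10] do so for polyhedra. Conn, Gould, Sartenaer, and Toint [5] treat convex constraints under linear independence and nondegeneracy. (They also allow inexact gradients and projections, which we do not.) To our knowledge, all these trust region results assume bounded model Hessians or a condition like (AS.6). The recent analyses of unbounded Hessians in [6], [7], and [14] concern approximate criticality. As §2 shows, identification requires more. Iteration bounds for identification are known for the proximal gradient method [12].

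Labels (AS.·) and numbers in braces are those of [1]. The definitions we need are restated below.

## 1. The algorithm.

Consider the problem

$$\min f(x)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb R^n: h_i(x)\le0,\ i=1,\dots,m\}.\tag{1}$$

**(H.1)** The $h_i$ are convex and continuously differentiable. There is an $\bar x\in\Omega$ with $h_i(\bar x)<0$ for every nonaffine $h_i$.

Let $I(x)=\{i:h_i(x)=0\}$; the two bounds on a variable count as two constraints. Under (H.1), the normal cone $N(x)$ to $\Omega$ is generated by the $\nabla h_i(x)$, $i\in I(x)$ [15, §28]. The norm of the projected gradient is $\pi(x)=\operatorname{dist}(-\nabla f(x),N(x))$, and $x$ is *critical* if $\pi(x)=0$.

Iteration $k$ has a point $x_k\in\Omega$, a radius $\Delta_k>0$, and a model

$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TB_ks,\qquad g_k=\nabla f(x_k),\tag{2}$$

with $B_k$ symmetric. It computes a Cauchy point $x_k^C$, a step $s_k$, and

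$$p_k=f(x_k)-m_k(x_k+s_k),\qquad\rho_k=[f(x_k)-f(x_k+s_k)]/p_k.$$

Fix $0<\mu<\eta<1$ and $0<\gamma_0\le\gamma_1<1\le\gamma_2$. The set of successful iterations is $S=\{k:\rho_k>\mu\}$. We put $x_{k+1}=x_k+s_k$ if $k\in S$, and $x_{k+1}=x_k$ otherwise. The radius satisfies

$$\frac{\Delta_{k+1}}{\Delta_k}\in\begin{cases}[1,\gamma_2]&\text{if }\rho_k\ge\eta,\\ [\gamma_1,1]&\text{if }\mu<\rho_k<\eta,\\ [\gamma_0,\gamma_1]&\text{if }\rho_k\le\mu.\end{cases}\tag{3}$$

The algorithm stops at a critical point, so we consider runs in which no iterate is critical. The set of limit points is $L$.

Throughout, $\{b_k\}$ is a nondecreasing sequence with $b_k\ge\max[1,\|B_k\|]$. The sequence used in [1] is of this kind up to a constant factor, which affects none of our conditions. Define

$$a_k=\operatorname{dist}(-g_k,N(x_k^C)),\qquad\tau_k=\max\big[p_k/\Delta_k,\ \sqrt{b_kp_k}\,\big].\tag{4}$$

Then $p_k\le\tau_k\Delta_k$ and $p_k\le\tau_k^2$. Moreover, for $\varepsilon>0$,

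$$\tau_k\ge\varepsilon\iff p_k\ge\varepsilon\min[\Delta_k,\varepsilon/b_k].\tag{5}$$

**(H.2)** The iterates lie in a compact set, on a neighborhood of which $f$ is continuously differentiable. Unless all constraints are affine, the Cauchy points are also bounded.

**(H.3)** There are $\nu\ge1$ and $\kappa\in(0,1]$ such that, for all $k$, the points $x_k^C$ and $x_k+s_k$ are feasible, $\|s_k\|\le\nu\Delta_k$, $p_k>0$, and

$$\kappa\,g_k^T(x_k-x)\le p_k+\tau_k\|x-x_k\|\quad\text{for all }x\in\Omega,\tag{6}$$

$$\kappa\,a_k\le\min[\tau_k,\pi(x_k)],\tag{7}$$

$$I(x_k^C)\subseteq I(x_k+s_k).\tag{8}$$

Condition (8) is {155}. If $y\in L$ is not critical, apply (6) with a fixed $x\in\Omega$ such that $\nabla f(y)^T(y-x)>0$. Since $p_k\le\tau_k^2$, we obtain

$$\inf\{\tau_k:\|x_k-y\|\le r\}>0\quad\text{for some }r>0.\tag{9}$$

Conditions (6) and (7) hold for the usual Cauchy points. Let $P$ be the projection onto $\Omega$, let $s(t)=P[x_k-tg_k]-x_k$, and let $x_k^C=x_k+s(t^C)$. Two rules for $t^C$ are standard. Their constants are $\nu_1,\nu_2>0$ and $\mu_0,\nu_3\in(0,1)$.

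* *Rule* A [1]. The set $\Omega$ is a box, and $t^C$ is the first local minimizer of $m_k(x_k+s(t))$ subject to $t\ge0$ and $\|s(t)\|\le\nu_1\Delta_k$.
* *Rule* B [4], [10]. The inequalities $m_k(x_k+s(t))\le f(x_k)+\mu_0g_k^Ts(t)$ and $\|s(t)\|\le\nu_1\Delta_k$ hold at $t^C$. Either $t^C\ge\nu_2$, or $t^C\ge\nu_3\bar t$ for some $\bar t>0$ at which one of them fails.

**LEMMA 1.** *Suppose that Rule* A *or* B *is used and that $p_k\ge\beta_1[f(x_k)-m_k(x_k^C)]$ for a fixed $\beta_1>0$. Then* (6) *and* (7) *hold, with $\kappa$ depending only on $\beta_1$ and the constants of the rule. They also hold, with a smaller $\kappa$, if the rule is applied in the variables $D_kx$, where $D_k$ and $D_k^{-1}$ are uniformly bounded and, for Rule* A, *diagonal.*

*Proof.* Such a scaling changes the quantities in (6) and (7) by bounded factors, so we take $D_k=I$. For $t>0$ put

$$\omega(t)=-g_k^Ts(t),\qquad a(t)=\operatorname{dist}(-g_k,N(x_k+s(t))).$$

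Since $-g_k-s(t)/t\in N(x_k+s(t))$, we have $a(t)\le\|s(t)\|/t$ and $\omega(t)\ge\|s(t)\|^2/t$. Since $P$ is nonexpansive and $P[x_k+tv]=x_k$ for $v\in N(x_k)$, we have $\|s(t)\|\le t\pi(x_k)$. Hence

$$a(t)\le\pi(x_k),\qquad\omega(t)\ge a(t)\|s(t)\|\ge t\,a(t)^2.\tag{10}$$

Writing $-g_k$ as a normal vector at $x_k+s(t)$ plus a vector of norm $a(t)$ gives, for $x\in\Omega$,

$$g_k^T(x_k-x)\le\omega(t)+a(t)\|x-x_k-s(t)\|\le2\omega(t)+a(t)\|x-x_k\|.$$

By (5), it therefore suffices to find a $t>0$ such that, for a constant $c>0$,

$$a(t)\ge a_k,\qquad p_k\ge c\,\omega(t),\qquad\omega(t)\ge c\,a(t)\min[\Delta_k,a(t)/b_k].\tag{11}$$

For Rule A, take $t=\min[t^C,1/b_k]$. On a box, $a(\cdot)$ is nonincreasing. Also,

$$p_k\ge\beta_1\big[\omega(t)-\tfrac12b_k\|s(t)\|^2\big]\ge\tfrac12\beta_1\omega(t).$$

The last part of (11) follows from (10) if $t=1/b_k$ or $\|s(t)\|=\nu_1\Delta_k$. Otherwise $t=t^C$ and $(g_k+B_ks(t))^Td\ge0$, where $d$ is the right derivative of $s(\cdot)$ at $t$. As $\|d\|=a(t)$ and $g_k^Td=-a(t)^2$, we get $a(t)\le b_k\|s(t)\|$, and (10) applies again.

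For Rule B, take $t=t^C$. Only the last part of (11) needs proof. It follows from (10) if $t\ge\nu_2$. If the decrease condition fails at $\bar t$, then

$$\tfrac12b_k\|s(\bar t)\|^2>(1-\mu_0)\|s(\bar t)\|^2/\bar t,$$

so $t\ge2\nu_3(1-\mu_0)/b_k$. If instead $\|s(\bar t)\|>\nu_1\Delta_k$, then $\|s(t)\|\ge\nu_3\nu_1\Delta_k$, because $\|s(t)\|$ is nondecreasing and $\|s(t)\|/t$ is nonincreasing [16]. In both cases (10) completes the proof. □

## 2. The obstacle.

All examples below have $\Omega=\{(\xi,\zeta):\xi\ge0\}$ and use Rule A with $\nu=\nu_1=\beta_1=1$. The radius is kept after a successful iteration and multiplied by $\gamma_1$ after an unsuccessful one. We write $k^+$ for the first element of $S$ that is at least $k$.

Condition (AS.6) can fail in very simple runs. Take $f=\xi+\zeta^2/8$, $x_0=(0,1)$, $\Delta_0=1$, and $B_k=(k+1)I$, and step to the Cauchy point. Then $f(x_k)$ decays like $k^{-1/2}$. Whenever $kf(x_k)\ge1$, use $B_k=\frac12I$ instead, which halves $\zeta$. This happens infinitely often, and each time $b_k[f(x_k)-f(x_{k+1})]\ge\frac34$.

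Nevertheless, (AS.6) cannot simply be deleted from Theorem 14. Take $f=\xi+\zeta^2$ and $\Delta_0=1$. Prescribe $S=\{j_1<j_2<\cdots\}$ with $j_{i+1}\ge j_i+\gamma_1^{-2j_i}$, and let

$$x_k=(\xi_k,0),\qquad\xi_k=\tfrac12\gamma_1^{2k^+}.$$

* For $k\notin S$, take $B_k=0$ and $s_k=(-\xi_k,\sqrt{\xi_k})$. Then $x_k^C=(0,0)$ and $\rho_k=0$.
* For $k\in S$, put $d=\xi_k-\xi_{k+1}$, and take $B_k=\operatorname{diag}(1/d,0)$ and $s_k=(-d,0)$. This is the Cauchy step, and $\rho_k=2$.

Since $\Delta_k\ge\gamma_1^k$, every step lies in the trust region. Every step also minimizes a convex model globally and satisfies (8). For $j_i\le k<j_{i+1}$ we may take $b_k=2\gamma_1^{-2j_i}/(1-\gamma_1^2)$, so (AS.4) holds. The iterates converge to a strictly complementary solution, yet they never reach the bound.

Here the series in (AS.4) diverges only because of rejected steps that precede a jump in $b_k$. To discount them, define

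$$\hat b_k=\sup_{j\ge0}\gamma_1^jb_{k+j}\in[b_k,\infty].\tag{12}$$

This sequence is nondecreasing, and it is either finite for all $k$ or infinite for all $k$. Our growth condition is

$$\sum_k1/\hat b_k=\infty.\tag{G}$$

It implies (AS.4), and the two are equivalent when

$$\limsup_{k\to\infty}b_k^{1/k}<1/\gamma_1.\tag{13}$$

Indeed, (13) gives $b_k\le Cq^k$ with $C\ge1$ and $1\le q<1/\gamma_1$. Choose a positive integer $N$ with $q(q\gamma_1)^N\le1$. The terms in (12) with $j\ge Nk$ are at most $C$, so $\hat b_k\le Cb_{(N+1)k}$. By monotonicity, (AS.4) then gives (G). In particular, (G) holds if $b_k=O(k\log k)$.

To include Theorem 14 itself, we work with a condition that is weaker than both alternatives:

$$S\text{ is infinite, and}\quad\liminf_{k\in S}\,b_k[f(x_k)-f(x_{k+1})]=0.\tag{W}$$

## 3. A stronger form of Theorem 14.

A *multiplier* at $y\in\Omega$ is a vector $\lambda\ge0$, supported in $I(y)$, such that $\nabla f(y)+\sum_i\lambda_i\nabla h_i(y)=0$. Let $\mathcal J(y)$ be the family of index sets that contain the support of some multiplier at $y$. It is nonempty exactly when $y$ is critical.

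Call a critical point $y$ *nondegenerate* if $\mathcal J(y)$ consists of the supersets of $I(y)$. This holds under linear independence and strict complementarity.

**THEOREM 2.** *Assume* (H.1)–(H.3). *Then* (W) *holds if* (G) *does, and also if* (AS.4) *and* (AS.6) *do. Under* (W), *there is a critical $y\in L$ such that $I(x_k)\in\mathcal J(y)$ for infinitely many $k$. Assume, in addition to* (W), *one of the following:*

(a) *the sequence $\{x_k\}$ converges;*

(b) *$f$ is convex on $\mathbb R^n$;*

(c) *$L$ is connected and consists of nondegenerate critical points;*

(d) (AS.6) *holds, and every critical point in $L$ is nondegenerate.*

*Then all limit points are critical, $\pi(x_k)\to0$, and, for all sufficiently large $k$,*

$$I(x_k)\in\mathcal J(x_*)\quad\text{for every }x_*\in L.\tag{14}$$

*If all limit points are nondegenerate, then, for all sufficiently large $k$,*

$$I(x_k)=I(x_*)\quad\text{for every }x_*\in L.\tag{15}$$

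By Lemma 1, Theorem 14 is case (d) for a box. For a polyhedron, (14) says that $x_k$ lies in the face exposed by $-\nabla f(x_*)$. For bounds, it says that every bound with a nonzero multiplier is active.

As an application, let $f$ be convex with an $M$-Lipschitz gradient, and let $B_k$ be generated by the BFGS formula from a positive definite $B_0$. Skip the update when the gradient change $w$ vanishes. Otherwise $w^Ts>0$ for the corresponding step $s$, and

$$\|B_{k+1}\|\le\|B_k\|+\|w\|^2/w^Ts\le\|B_k\|+M.$$

Thus (G) holds, and (14) follows from (H.1)–(H.3) with no safeguard on the size of $B_k$.

The proof uses three lemmas and one standard observation. If $y$ and $z$ both minimize a convex function $\phi$ over $\Omega$, and $\phi$ is differentiable at both, then they have the same multipliers for $\phi$. Indeed, if $\lambda$ is a multiplier at $z$, the function $\phi+\sum_i\lambda_ih_i$ has minimum value $\phi(z)$ on $\mathbb R^n$. Its value at $y$ is at most $\phi(y)=\phi(z)$. Hence $y$ also minimizes it, and $\lambda_ih_i(y)=0$ for all $i$.

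**LEMMA 3.** *Let $y$ be critical, let $z_k\in\Omega$, and suppose that $\operatorname{dist}(-\nabla f(y),N(z_k))\to0$. If $\{z_k\}$ is bounded or all constraints are affine, then $I(z_k)\in\mathcal J(y)$ for all large $k$.*

*Proof.* It suffices to treat a subsequence on which $I(z_k)$ is a fixed set $J$. We may assume that $z_k\to z$: in the affine case $N(z_k)$ is constant, and all $z_k$ may be replaced by one of them. Choose

$$v_k=\sum_{i\in J}\lambda_i^k\nabla h_i(z_k)\to-\nabla f(y),\qquad\lambda^k\ge0.$$

Convexity gives $v_k^T(z_k-\bar x)\ge\sum_{i\in J}\lambda_i^k|h_i(\bar x)|$. The coefficients of the nonaffine constraints are therefore bounded, and we may assume that they converge. The remaining part of $v_k$ lies in a fixed finitely generated cone, which is closed. Hence $-\nabla f(y)=\sum_{i\in J}\lambda_i\nabla h_i(z)$ for some $\lambda\ge0$, and $J\subseteq I(z)$.

Both $z$ and $y$ thus minimize $\phi(x)=\nabla f(y)^Tx$ over $\Omega$. By the observation above, $\lambda$ is a multiplier at $y$. □

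The next lemma makes no assumption on the unsuccessful iterations. This is essential, since their Cauchy points may already have the correct active set.

**LEMMA 4.** *For each $\varepsilon>0$ there is a $\theta(\varepsilon)\in(0,\varepsilon]$ with the following property. If $j\in S$ and $\tau_k\ge\varepsilon$ for all $k\in S$ with $k\le j$, then*

$$b_j\Delta_j\ge\theta_*:=\min[b_0\Delta_0,\theta(\varepsilon)],\qquad b_j[f(x_j)-f(x_{j+1})]\ge\mu\varepsilon\theta_*.\tag{16}$$

*If $\nabla f$ is $M$-Lipschitz on $\mathbb R^n$, one may take $\theta(\varepsilon)=c\varepsilon$, where $c$ depends only on $M,\eta,\gamma_0,\kappa,\nu$.*

*Proof.* Let $\sigma$ be a modulus of continuity of $\nabla f$ near the iterates. If $b_k\Delta_k\le t$ and $t$ is small, then

$$|f(x_k+s_k)-m_k(x_k+s_k)|\le\big[\nu\sigma(\nu t)+\tfrac12\nu^2t\big]\Delta_k.$$

Choose $t=t(\varepsilon)\in(0,\varepsilon]$ so that the bracket is at most $(1-\eta)\varepsilon$. In the Lipschitz case, take $t(\varepsilon)=(1-\eta)\varepsilon/(\nu^2(M+1))$. By (5),

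$$\tau_k\ge\varepsilon\ \text{ and }\ b_k\Delta_k\le t(\varepsilon)\quad\Longrightarrow\quad\rho_k\ge\eta.\tag{17}$$

Put $\varepsilon'=\kappa\gamma_0\varepsilon/(4\nu)$ and $\theta(\varepsilon)=\min[\gamma_0t(\varepsilon'),\varepsilon/\nu^2]$. Suppose that $j\ge1$ and $b_j\Delta_j\le\theta(\varepsilon)$, and let $k=j-1$. Then $b_k\Delta_k\le t(\varepsilon')$ by (3).

We claim that $\tau_k\ge\varepsilon'$. This is clear if $k\in S$. Otherwise $x_j=x_k$, and (5) gives

$$-g_k^Ts_j\ge p_j-\tfrac12b_j\nu^2\Delta_j^2\ge\tfrac12\varepsilon\Delta_j.$$

Apply (6) at iteration $k$ with $x=x_j+s_j$. We obtain

$$\tfrac12\kappa\varepsilon\Delta_j\le\tau_k(\Delta_k+\nu\Delta_j)\le2\nu\tau_k\Delta_j/\gamma_0,$$

which proves the claim.

By (17), $\rho_k\ge\eta$. Hence $j-1\in S$ and $b_{j-1}\Delta_{j-1}\le b_j\Delta_j$. Repeating the argument down to index $0$ gives $b_0\Delta_0\le b_j\Delta_j$. This proves the first part of (16). The second follows from (5) and $\rho_j>\mu$. □

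**LEMMA 5.** *Suppose that $K\in S$ and that $b_k\Delta_k\ge\theta>0$ for all $k\in S$ with $k\le K$. Then, with $\log^+t=\max[0,\log t]$,*

$$\log\frac1{\gamma_1}\sum_{k\le K}\frac1{\hat b_k}\le\log\frac{\gamma_2}{\gamma_1}\sum_{k\in S,\,k\le K}\frac1{b_k}+1+\log^+\frac{\Delta_0}{\gamma_0\theta}.\tag{18}$$

*Proof.* We may assume that the $\hat b_k$ are finite. For $k\le K$ and $j=k^+$,

$$\Delta_k\ge\gamma_1^{k-j}\Delta_j\ge\theta/(\gamma_1^{j-k}b_j)\ge\theta/\hat b_k.$$

In particular, $\hat b_k\Delta_{k+1}\ge\gamma_0\theta$. On the region $b\Delta\ge\gamma_0\theta$, the function

$$\Phi(\Delta,b)=\frac1b\Big[1+\log\frac{b\Delta}{\gamma_0\theta}\Big]$$

is positive and nonincreasing in $b$. Therefore

$$0\le\Phi(\Delta_{k+1},\hat b_{k+1})\le\Phi(\Delta_k,\hat b_k)+\frac1{\hat b_k}\log\frac{\Delta_{k+1}}{\Delta_k}.$$

The last logarithm is at most $\log\gamma_2$ for $k\in S$, and at most $\log\gamma_1$ otherwise. Sum over $k\le K$, and use $\hat b_k\ge b_k$ and $(1+\log\hat b_0)/\hat b_0\le1$. □

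*Proof of Theorem* 2. We begin with (W). Under (AS.4), the set $S$ is infinite. Otherwise the iterates would eventually equal a noncritical point, and (9) and (17) would bound $b_k\Delta_k$ away from zero. The radii would decrease geometrically, so $\sum1/b_k$ would converge. Thus (AS.4) and (AS.6) imply (W).

Now assume (G), so that $S$ is infinite, and suppose that (W) fails. Then $f(x_k)-f(x_{k+1})\ge c/b_k$ for all $k\in S$ and some $c>0$. As $f$ is bounded on the iterates, $\sum_{k\in S}1/b_k<\infty$. As $f$ is Lipschitz on the compact set in (H.2) and $\|s_k\|\le\nu\Delta_k$, we also have $\inf_{k\in S}b_k\Delta_k>0$. Lemma 5 then contradicts (G).

Assume (W) from now on. Since every $\tau_k$ is positive, Lemma 4 gives

$$\liminf_{k\in S}\tau_k=0.\tag{19}$$

Choose a subsequence of $S$ on which $\tau_k\to0$ and $x_k\to y$. The point $y$ is critical by (9), and $a_k\to0$ by (7). Lemma 3 and (8) give $I(x_{k+1})\in\mathcal J(y)$ for all large $k$ in this subsequence.

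Next we show that each of (a)–(d) implies that

$$\mathcal J(x_*)\text{ is the same nonempty family }\mathcal J\text{ for all }x_*\in L.\tag{20}$$

This is immediate in case (a). In case (b), $f$ is constant on $L$ and $y$ is a global minimizer. Hence all limit points are minimizers, and they have the same multipliers.

In case (d), all limit points are critical. Suppose that $z\in L$ is not. By (9), $\tau_k\ge\varepsilon>0$ whenever $x_k$ lies in a certain ball around $z$. For large successful $k$ of this kind, (AS.6) gives $b_kp_k<\varepsilon^2$. Hence $p_k\ge\varepsilon\Delta_k$, and

$$\|x_{k+1}-x_k\|\le\frac\nu{\mu\varepsilon}[f(x_k)-f(x_{k+1})].$$

Since $f(x_k)$ converges, the sequence cannot leave the ball after a sufficiently late iterate sufficiently close to $z$. This contradicts (19).

In cases (c) and (d), then, $L$ consists of nondegenerate critical points. Each set $L_J=\{z\in L:I(z)=J\}$ is closed. Indeed, if $z_j\in L_J$ and $z_j\to z$, then $J\subseteq I(z)$ by continuity, while Lemma 3 and nondegeneracy give $I(z)\subseteq J$. In case (c), only one $L_J$ can therefore be nonempty, and (20) follows.

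In case (d), choose $\delta>0$ so that the nonempty sets $L_J$ are at least $3\delta$ apart, and so that $I(x)\subseteq J$ within distance $\delta$ of $L_J$. For large $k$, the iterate $x_k$ is within $\delta$ of exactly one of these sets, say $L_{J_k}$.

Suppose that $J_k\not\subseteq J_{k+1}$ infinitely often. Such indices are successful and satisfy $\Delta_k\ge\delta/\nu$. Along them, (AS.6) gives $\tau_k\to0$, and so $a_k\to0$. On a subsequence where $x_k$ converges, Lemma 3, nondegeneracy, and (8) yield, for large $k$,

$$J_k\subseteq I(x_k^C)\subseteq I(x_{k+1})\subseteq J_{k+1},$$

a contradiction. Thus $J_k$ is eventually nondecreasing, and hence eventually constant. Only one $L_J$ is nonempty, and (20) is proved.

It remains to show that the family $\mathcal J$ is eventually never left. First, $\pi(x_k)\to0$ along the indices for which $I(x_k)\in\mathcal J$. To see this, take any subsequence of them on which $x_k\to z$ and $I(x_k)=J$. There is a multiplier $\lambda$ at $z$ supported in $J$, and

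$$\pi(x_k)\le\Big\|\nabla f(x_k)+\sum_{i\in J}\lambda_i\nabla h_i(x_k)\Big\|\to0.$$

By (7), $a_k\to0$ along the same indices. Lemma 3, applied to convergent subsequences, shows that $I(x_k^C)\in\mathcal J$ for all sufficiently large such $k$. By (8), $I(x_{k+1})\in\mathcal J$ whether or not the step is accepted.

We have already found arbitrarily large $k$ with $I(x_k)\in\mathcal J$. Induction now gives (14), and with it $\pi(x_k)\to0$. If all limit points are nondegenerate, they share one active set $I_*$, and (14) gives $I_*\subseteq I(x_k)$. The reverse inclusion holds for large $k$ because $\operatorname{dist}(x_k,L)\to0$. This proves (15). □

## 4. The limits of the theorem.

We first show that no weaker condition on $\{b_k\}$ can replace (G).

**THEOREM 6.** *Let $b_k\ge1$ be nondecreasing. Conclusion* (14) *holds for every problem and every convergent run satisfying* (H.1)–(H.3) *and $\|B_k\|\le b_k$ if and only if* (G) *holds. If* (G) *fails, there is a counterexample with a $C^1$ objective, two variables, and one bound, in which the iterates converge to a unique and nondegenerate global minimizer.*

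*Proof.* Sufficiency is part of Theorem 2, so suppose that $\sum1/\hat b_k<\infty$. We first construct an infinite set $S$ such that

$$\sum_{j\in S}\frac1{b_j}<\infty,\qquad\lim_{j\in S}b_j\gamma_1^{u_j}=\infty,\tag{21}$$

where $u_j$ is the number of indices smaller than $j$ that are not in $S$.

If $\limsup\gamma_1^jb_j>0$, take any infinite set on which $\gamma_1^jb_j$ is bounded away from zero. Then (21) holds, because $j-u_j\to\infty$.

Otherwise $\gamma_1^jb_j\to0$. The supremum in (12) is then attained, so $S_0=\{j:\hat b_j=b_j\}$ is infinite. Put $S=S_0\cup(S_0+1)$. The sum in (21) is at most $2\sum1/\hat b_j$. Since $\hat b_k=\max[b_k,\gamma_1\hat b_{k+1}]$, we have $\hat b_{k+1}=\hat b_k/\gamma_1$ for $k\notin S_0$. Hence $q_k=\hat b_k\gamma_1^{u_k}$ is nondecreasing, and $q_{k+1}=q_k/\gamma_1$ for $k\in S\setminus S_0$.

If $S\setminus S_0$ is infinite, it follows that $q_k\to\infty$. If it is finite, then $S_0$ contains all large integers, so $u_k$ is eventually constant and again $q_k\to\infty$. Finally, $b_j\gamma_1^{u_j}$ equals $q_j$ on $S_0$ and is at least $q_{j-1}$ on $S\setminus S_0$. This proves (21).

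Now set $\Delta_k=\Delta_0\gamma_1^{u_k}$, with $\Delta_0$ so large that $b_j\Delta_j\ge4$ on $S$. Define

$$r_k=\sum_{j\in S,\,j\ge k}\frac1{b_j},\qquad\ell_j=\min\Big[\frac{\Delta_j}2,\ \frac2{b_j}\sqrt{\frac{r_0}{r_j}}\,\Big],\qquad\zeta_k=\sum_{j\in S,\,j\ge k}\ell_j.$$

The last series converges because $\sum_j(r_j-r_{j+1})/\sqrt{r_j}\le2\sqrt{r_0}$. Along $S$, we have $b_j\ell_j\ge2$ and $b_j\ell_j\to\infty$.

Choose $\psi\in C^1[0,1]$, positive on $(0,1]$, with

$$\psi(0)=0,\quad\psi(\tfrac12)=3,\quad\psi(1)=1,\quad\psi'(0)=\psi'(1)=0.$$

Define $\varphi$ on $(0,\zeta_0]$ by

$$\varphi(\zeta_{j+1}+t\ell_j)=r_{j+1}+\psi(t)/b_j\qquad(j\in S,\ 0\le t\le1).$$

Put $\varphi(\zeta)=\zeta^2$ for $\zeta\le0$, and $\varphi(\zeta)=r_0+(\zeta-\zeta_0)^2$ for $\zeta\ge\zeta_0$. On the $j$th interval, $|\varphi'|\le\max|\psi'|/(b_j\ell_j)\to0$. Thus $\varphi\in C^1(\mathbb R)$.

The function $f=\xi+\varphi(\zeta)$ has compact level sets in $\Omega$. Its unique minimizer is the origin, which is nondegenerate. We show that

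$$x_k=(\xi_k,\zeta_k),\qquad\xi_k=2/b_{k^+},$$

is a run whose set of successful iterations is $S$. Note that $g_k=(1,0)$ and $\xi_k\le\ell_{k^+}\le\Delta_k/2$, so the steps below lie in the trust region.

For $k\notin S$, take $B_k=0$ and $s_k=(-\xi_k,-\ell_{k^+}/2)$. The Cauchy point is $(0,\zeta_k)$, the predicted decrease equals the Cauchy decrease $\xi_k$, and (8) holds. With $j=k^+$,

$$f(x_k+s_k)=r_{j+1}+3/b_j=f(x_k),$$

so the step is rejected.

For $j\in S$, put $d=\xi_j-\xi_{j+1}\in[0,2/b_j)$, and take

$$B_j=\operatorname{diag}\big(b_j,\,-1/(b_j\ell_j^2)\big),\qquad s_j=(-d,-\ell_j).$$

Then $\|B_j\|=b_j$. The Cauchy point $(1/b_j,\zeta_j)$ is interior and gives the decrease $1/(2b_j)$. Moreover,

$$p_j=d-\tfrac12b_jd^2+\frac1{2b_j}\in\Big[\frac1{2b_j},\frac1{b_j}\Big].$$

The actual decrease is $d+1/b_j$, so $\rho_j\ge1$.

The run therefore satisfies (H.1)–(H.3) and converges to the origin, but $I(x_k)$ is always empty. □

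If (AS.4) itself fails, a linear counterexample in one variable suffices: take $f=\xi$, $B_k=b_k$, $\Delta_k=1$, and $\xi_k=\sum_{j\ge k}1/b_j$. Thus, among sequences satisfying (13), condition (G) is exact for smooth objectives too. For smooth objectives and sequences violating (13), we have not determined the exact threshold; §2 shows that it is not (AS.4).

Some hypothesis such as (a)–(d) is also needed, however slowly $b_k$ tends to infinity.

**PROPOSITION 7.** *Let $b_k\ge1$ be nondecreasing and unbounded. There are a $C^\infty$ objective and a run satisfying* (H.1)–(H.3) *and $\|B_k\|\le b_k$ that has exactly two limit points, both critical and nondegenerate, and for which* (14) *fails.*

*Proof.* Let $t_i=2^{-i}$ and $v_i=2^{-i^2}$. Let $\chi$ be a smooth cutoff function, equal to $1$ near $1$ and supported in $(\frac34,\frac54)$. Put

$$\varphi(\zeta)=\sum_{i\ge1}v_i\,[1+(\zeta-t_i)^2]\,\chi(\zeta/t_i).$$

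The supports are disjoint, and $v_it_i^{-N}\to0$ for every $N$, so $\varphi\in C^\infty$. Let $f$ be a smooth coercive function equal to $\xi+\zeta^2$ near $(0,0)$ and to $(\xi-1)^2+\varphi(\zeta)$ near $(1,0)$. Take $\Delta_k=2$.

The run consists of cycles $i=i_0,i_0+1,\dots$, with $i_0$ large. Cycle $i$ starts at a point $(1,\zeta)$, where $\zeta>t_i$ and $\chi(\cdot/t_i)=1$ near $[t_i,\zeta]$. It has three stages.

1. Take Cauchy steps with $B_k=I$. Each multiplies $\zeta-t_i$ by $1-2v_i$ and has $\rho_k\ge1$. This stage may last as long as we please.
2. Step to $(v_i/2,0)$, using $B_k=\operatorname{diag}(\beta,1)$ with $\beta$ chosen so that $p_k=v_i/2$. The Cauchy decrease is at most $2v_i^2\le p_k$, and the actual decrease is at least $p_k$.
3. Step to the start of cycle $i+1$, using $B_k=\operatorname{diag}(4/v_i,\beta')$. The Cauchy point is $(v_i/4,0)$, with decrease $v_i/8$. Choose $\beta'$ so that $p_k=v_i/8$. The actual decrease is at least $v_i/2-2v_{i+1}\ge p_k$.

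The norms of the last two matrices are bounded in terms of $i$ alone, so we prolong the first stage until $b_k$ exceeds that bound. The limit points are $(0,0)$ and $(1,0)$, and no iterate or Cauchy point is on the bound. □

## 5. The number of iterations.

Suppose now that all constraints are affine and that $f$ is convex on $\mathbb R^n$ with an $M$-Lipschitz gradient. Let $X_*\ne\emptyset$ be the solution set, $f_*$ the optimal value, and $e_k=f(x_k)-f_*$. For $x\in\Omega$ and $x_*\in X_*$, Theorem 2.1.5 of [11] gives

$$\|\nabla f(x)-\nabla f(x_*)\|^2\le2M\big[f(x)-f_*-\nabla f(x_*)^T(x-x_*)\big]\le2M[f(x)-f_*].\tag{22}$$

In particular, the gradient has a constant value $g_*$ on $X_*$. The optimal face to be identified is the exposed face

$$E=\{x\in\Omega:-g_*\in N(x)\}.$$

There are finitely many normal cones, so we may choose $\delta\in(0,1]$ with $\operatorname{dist}(-g_*,N(x))\ge\delta$ on $\Omega\setminus E$. For bounds, any $\delta\le1$ not exceeding the smallest nonzero $|[g_*]_i|$ will do.

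**THEOREM 8.** *In this setting, assume* (H.1)–(H.3), *and suppose that $\operatorname{dist}(x_k,X_*)\le Re_k^\alpha$ for all $k$, where $\alpha=0$ or $\alpha=\frac12$. If $K\in S$ and $x_{K+1}\notin E$, then*

$$\sum_{k=0}^K\frac1{\hat b_k}\le\begin{cases}C\delta^{-2}&\text{if }\alpha=0,\\ C\log(2/\delta)&\text{if }\alpha=\frac12.\end{cases}\tag{23}$$

*The constant $C$ depends only on $\mu,\eta,\gamma_0,\gamma_1,\gamma_2,\kappa,\nu,\Delta_0,M,R$, and an upper bound on $e_0$.*

*Proof.* Below, $c$ and $C$ denote positive constants with this dependence. Put $\bar e=\kappa^2\delta^2/(18M)$.

If $e_k\le\bar e$, then $\|g_k-g_*\|\le\kappa\delta/3$ by (22). For such $k$,

$$x_k^C\notin E\ \Longrightarrow\ a_k\ge\tfrac23\delta,\qquad\qquad x_k\in E\ \Longrightarrow\ a_k\le\pi(x_k)/\kappa\le\tfrac13\delta.$$

Together with (8), this shows that the iterates cannot leave $E$ once $e_k\le\bar e$. Since $x_{K+1}\notin E$, every $k\in S$ with $k\le K$ and $e_k\le\bar e$ must have $x_k^C\notin E$. For these indices, (7) gives

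$$\tau_k\ge\tfrac23\kappa\delta\ge c\,\bar e^{\,1-\alpha}.$$

For arbitrary $k$, apply (6) with the solution nearest to $x_k$. Convexity gives $\kappa e_k\le\tau_k^2+Re_k^\alpha\tau_k$, and hence $\tau_k\ge ce_k^{1-\alpha}$. Consequently

$$\tau_k\ge\varepsilon_k:=c\max[e_k,\bar e]^{1-\alpha}\qquad(k\in S,\ k\le K).$$

The sequence $\{\varepsilon_k\}$ is nonincreasing and bounded by $C$. We may therefore apply Lemma 4 at each successful $j\le K$ with $\varepsilon=\varepsilon_j$. This yields

$$b_j\Delta_j\ge c\varepsilon_j\ge c\delta^2,\qquad e_j-e_{j+1}\ge c\varepsilon_j^2/b_j.$$

It follows that

$$\sum_{j\in S,\,j\le K}\frac1{b_j}\le C\int_0^{e_0}\max[t,\bar e]^{2\alpha-2}\,dt.$$

The integral is at most $2/\bar e$ if $\alpha=0$, and at most $1+\log^+(e_0/\bar e)$ if $\alpha=\frac12$. Lemma 5, with $\theta=c\delta^2$, gives (23). □

The case $\alpha=0$ always applies for some $R$, and the case $\alpha=\frac12$ applies under quadratic growth. If $b_k$ is a constant multiple of $(k+1)^q$, then $\hat b_k=O(b_k)$. For $0\le q<1$ we obtain, respectively,

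$$K=O\big(\delta^{-2/(1-q)}\big),\qquad K=O\big([\log(2/\delta)]^{1/(1-q)}\big).$$

For $q=1$, which includes BFGS, the bounds are $\exp(O(\delta^{-2}))$ and $(2/\delta)^{O(1)}$. For $q=0$ and $\alpha=\frac12$, the logarithmic order agrees with that obtained in [12] for the proximal gradient method.

Both orders in (23) are attained whenever $\hat b_k=O(b_k)$. In the two examples below, take $B_k=b_kI$ and $\Delta_0=8$, and step to the Cauchy point $P[x_k-g_k/b_k]$. In both, $M=1$, all steps are successful, the distance to the solution $(0,0)$ does not increase, and $g_*=(\delta,0)$.

For $\alpha=0$, let

$$f=\delta\xi+\tfrac14(\xi-\delta\zeta)^2,\qquad x_0=\big(\delta,\ 1+2/(1+\delta^2)\big),$$

so that $R=4$ is admissible. Until the bound is reached, the gradient is constant and equal to $\delta^2(1+\delta^2)^{-1}(\delta,1)$. Hence $x_{K+1}\notin E$ whenever $\sum_{k\le K}1/b_k\le\delta^{-2}$.

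For $\alpha=\frac12$, let

$$f=\delta\xi+\tfrac14(\xi^2+\zeta^2),\qquad x_0=(1,1),$$

so that $R=2$ is admissible. Until the bound is reached, step $k$ multiplies $\xi+2\delta$ by $1-1/(2b_k)\ge\exp(-1/b_k)$. Hence $x_{K+1}\notin E$ whenever $\sum_{k\le K}1/b_k\le\log(1/(2\delta))$.

## 6. Acknowledgments.

The comparison of a rejected step with the accepted step that follows it, used in Lemma 4, comes from [2]. Lemma 5 is a quantitative version of Powell's summation argument [13], applied to $\hat b_k$. The family $\mathcal J(y)$ is adapted from the sufficient index sets of Lewis and Wright [9], and Lemma 3 is a convex variant of their identification result and of that in [3]. The estimates in Lemma 1 follow those of [1], [4], and [16].
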